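# Hitting Is Exponentially Stronger than Mixing, Whatever the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin dynamics can be shown to learn by bounding its mixing time, or by bounding its hitting time to a set of good parameters. On a fixed objective the two times can be far apart. But the objective is a design choice, and one may hope that more parameters, another prior or another loss can always restore fast mixing. We prove that they cannot. First, if a model mixes rapidly at inverse temperature $\xi$ for all targets of bounded norm, then $\log_2\xi+O(1)$ rounds of kernel regression match its accuracy. Second, we give a class of staircase functions on $k$ bits that Stochastic Gradient Langevin Dynamics (SGLD) learns in polynomial time, with an inverse-polynomial restricted Cheeger constant. In contrast, every model whose Gibbs measure learns this class even weakly has inverse temperature or mixing time $2^{\Omega(k)}$. The lower bound is unconditional, and it holds for any number of parameters, any prior and any bounded loss.

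## 1 Introduction

Many guarantees for non-convex learning concern the SGLD update
$$x\leftarrow x-\eta\,\widehat\nabla f(x)+\sqrt{2\eta/\xi}\;\zeta,\qquad \zeta\sim N(0,I),\tag{1}$$
where $\widehat\nabla f$ is a stochastic gradient of the risk. For a small stepsize $\eta$, its equilibrium is close to the Gibbs measure $\mu\propto e^{-\xi f}$.

The most common analysis shows that a sample from $\mu$ predicts well, and that a Poincaré or log-Sobolev inequality makes the dynamics converge to $\mu$ [15, 18]. The same plan underlies mean-field analyses of wide networks [8, 14]. The constants available for general non-convex models are exponentially large, and much effort has gone into finding models where they are polynomial.

Zhang, Liang and Charikar [19] proposed a different analysis. They bound the time to hit a set $U$ by a *restricted Cheeger constant*, which requires expansion only of sets that avoid $U$. They also asked whether over-specifying a model improves this constant. Once the model is allowed to change, however, it is no longer clear that hitting has any advantage over mixing. Landscapes that are easy to optimize do satisfy low-temperature functional inequalities, under conditions on their minimizers [6, 7]. Perhaps every problem that can be solved by hitting in one model can be solved by mixing in a larger one.

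Known lower bounds do not decide this question. Free-energy barriers [4, 5, 11] and separations between sampling and optimization [13, 16] concern a prescribed objective. Statistical query (SQ) lower bounds apply to all models, but they obstruct hitting just as much as mixing. Lower bounds for staircase functions [2] cover linear methods, whereas a Gibbs measure can adapt its features to the target. On the positive side, gradient descent can simulate any SQ algorithm from a specially chosen initialization [3], but this says nothing about isoperimetry.

**Contributions.** We show that the advantage of hitting survives every change of model.

Our first result identifies what limits mixing. Suppose that the Gibbs measure has no bottleneck for any target of bounded norm. Then $\log_2\xi+O(1)$ rounds of kernel regression, each with polynomially many features, are as accurate as the model (Theorem 1). So a model with a target-uniform polynomial Poincaré constant, however wide or deep, learns only what logarithmically many rounds of adaptivity can learn.

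Our second result requires mixing only on the class to be learned. For a class of staircase functions on $k$ bits, every model with $\xi\le 2^{k/50}$ either has an exponentially narrow bottleneck or fails to beat random guessing (Theorem 2). For the same class we construct a model with an inverse-polynomial restricted Cheeger constant, in which SGLD reaches any accuracy in polynomial time (Theorem 3). To our knowledge, this is the first separation of hitting from mixing that holds over all models. The lower bound concerns population risks, and it extends to empirical risks with $n\gtrsim\xi^2$ samples.

**Techniques.** The analysis in [19] rests on stability under perturbations that are small in $\ell_\infty$. We use a different stability property. If a perturbation, however large, is small on most of the Gibbs measure, then it either creates a bottleneck or changes the log-partition function by $O(1)$. We combine this with the convexity of the log-partition function in the target. Together they show that each stage of a hierarchy can matter at most half as much as the stage that reveals it. The total range is $O(\xi)$, so only $\log_2\xi+O(1)$ stages matter.

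**Notation.** Inputs $a$ follow a fixed distribution $\mathcal D$. For functions of $a$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathcal D)$, which we assume is separable. The *target* is $u(a)=\mathbb E[b\mid a]$, where $b$ is the label. On $\{\pm1\}^k$ we write $\chi_S(a)=\prod_{i\in S}a_i$ and $\hat u(S)=\langle u,\chi_S\rangle$. We abbreviate $\int\psi\,d\mu$ to $\mu(\psi)$.

## 2 Models and main results

### 2.1 Models and their Gibbs measures

A *model* consists of the following objects, none of which depends on the target:

- a probability space $(K,\pi)$ and an inverse temperature $\xi\ge1$;
- a measurable map $x\mapsto h_x\in L^2(\mathcal D)$ with $\|h_x\|\le1$;
- a Markov kernel $Q$ on $K$, called the proposal, which may be the identity.

Its Gibbs measure and log-partition function are
$$\mu_u(dx)=e^{\xi\langle h_x,u\rangle-\Phi(u)}\pi(dx),\qquad \Phi(u)=\log\int e^{\xi\langle h_x,u\rangle}\pi(dx).\tag{2}$$
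The function $\Phi$ is convex and $\xi$-Lipschitz. We also put $\nu_u=\frac12(\mu_u+\mu_uQ)$.

This definition covers the measure $e^{-\xi F}\pi_0$ for a population risk $F$ and an arbitrary prior $\pi_0$ in both standard settings.

- For labels $b=\pm1$, every loss with values in $[0,1]$ has the form $\ell(x;a,b)=\ell_0(x;a)-b\,h_x(a)$. The term $\ell_0$ is absorbed into $\pi$.
- For real labels and the loss $\frac12(h_x(a)-b)^2$, the term $\frac12\|h_x\|^2$ is absorbed in the same way.

Regularizers are part of $\pi$. Ensembles and parallel tempering are again models, on a product space.

### 2.2 Bottlenecks

Throughout, $0<\delta\le1/10$.

**Definition.** The measure $\mu=\mu_u$ has a *$\delta$-bottleneck* if there are sets $A,A'$ such that $\|h_x-h_y\|\ge 1/(4\xi)$ for all $x\in A$ and $y\in A'$, and
$$\mu(A)\ge\tfrac12,\qquad \mu(A')\ge\tfrac14,\qquad \mu\big(K\setminus(A\cup A')\big)\le\delta,\qquad \int_AQ(x,K\setminus A)\,\mu(dx)\le\delta.\tag{3}$$

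A bottleneck rules out mixing even from a warm start. Start the Metropolis–Hastings chain with proposal $Q$ from $\mu$ conditioned on $A$. It leaves $A$ within $N$ steps with probability at most $2N\delta$.

Now suppose that $\mu$ has a density on $\mathbb R^d$ and that $x\mapsto h_x$ is $G$-Lipschitz. Then the same bound holds for every $\mu$-preserving chain with jumps shorter than $1/(4\xi G)$. Moreover, the test function $\min\{1,4\xi G\operatorname{dist}(x,A)\}$ has variance at least $1/8$ and Dirichlet energy at most $16\xi^2G^2\delta$. So the Poincaré constant satisfies
$$C_P(\mu)\ge \frac1{128\,\xi^2G^2\delta}.\tag{4}$$

**Stability under unseen perturbations.** The following lemma is a form of the free-energy barrier argument [5, 11], used here to constrain $\Phi$.

**Lemma 1.** *Let $\|J\|\le4$, $Y(x)=\xi\langle h_x,J\rangle$ and $A=\{|Y|\le1\}$. Suppose that $\nu_u(K\setminus A)\le\delta/50$, and that no $\mu_{u+tJ}$ with $t\in[0,1]$ has a $\delta$-bottleneck. Then*
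$$|\Phi(u+J)-\Phi(u)|\le2,\qquad \mu_{u+J}(A)\ge\tfrac34-\delta,\qquad \mu_{u+J}\le8\mu_u\ \text{ on }A.$$

*Proof.* Both $\mu_u$ and $\mu_uQ$ give $K\setminus A$ mass at most $p=\delta/25$. Hence $Z_t=\mu_u(e^{tY})\ge(1-p)/e$. The density of $\mu_{u+tJ}$ with respect to $\mu_u$ is $e^{tY}/Z_t$. It is at most $8$ on $A$ and at most $21$ on $\{1<|Y|<2\}$.

Put $A'=\{|Y|\ge2\}$. The last two conditions in (3) then hold for every $t$, and the separation condition holds because $\|J\|\le4$. If $\mu_{u+tJ}(A')=1/4$ for some $t$, we would have a bottleneck. This mass is continuous in $t$ and is at most $p$ at $t=0$, so it stays below $1/4$.

Therefore $\mu_{u+J}(A)\ge3/4-\delta$, and $Z_1=\mu_u(e^Y1_A)/\mu_{u+J}(A)\le e^2$. Since $\log Z_1=\Phi(u+J)-\Phi(u)$, the lemma follows. ∎

To pass from $\Phi$ back to measures, put $\varphi(t)=\Phi(u+tJ)$. For $q>1$ and $\psi:K\to[0,1]$, Hölder's inequality gives
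$$\mu_{u+J}(\psi)\le\exp\Big(\tfrac1q\varphi(q)+\big(1-\tfrac1q\big)\varphi(0)-\varphi(1)\Big)\,\mu_u(\psi)^{1-1/q}.\tag{5}$$
The same bound holds for the $\nu$-measure of a set $E$, by taking $\psi=\frac12(1_E+Q(\cdot,E))$.

### 2.3 Models that mix are shallow

For a function $v$, consider the kernel $\int h_x\otimes h_x\,\nu_v(dx)$. Let $V(v)$ be the span of its eigenfunctions with eigenvalue above $\delta/(800\xi^2)$. The kernel has trace at most $1$, so $\dim V(v)\le800\xi^2/\delta$.

**Algorithm 1 (iterated kernel regression).** Set $W_0=\{0\}$ and $u_0=0$. For $t=0,\dots,T-1$:

1. Set $W_{t+1}=W_t+V(u_t)$.
2. Let $u_{t+1}$ be the orthogonal projection of $u$ onto $W_{t+1}$.

The algorithm sees the target only through $T$ batches of correlations.

**Theorem 1.** *Let $T=\lceil\log_2\xi\rceil+2$.*

*(a) Suppose that no $\mu_v$ with $\|v\|\le4$ has a $\delta$-bottleneck. Then for every $u$ with $\|u\|\le1$,*
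$$\|u-u_T\|^2\le\mathbb E_{x\sim\mu_u}\|u-h_x\|^2+4/\xi,\tag{6}$$
$$\mu_u(E)\le e^2\mu_{u_T}(E)^{3/4}\quad\text{for every measurable }E\subset K.\tag{7}$$

*(b) Suppose only that no $\mu_v$ with $\|v\|_\infty\le1$ has a $\delta$-bottleneck, and let $\|u\|_\infty\le\theta:=1/(8T+9)$. In step 2, take any $u_{t+1}$ with $\|u_{t+1}\|_\infty\le\theta$ and $u-u_{t+1}\perp W_{t+1}$. Then (7) holds.*

Inequality (6) says that Algorithm 1 matches the model under the square loss. Inequality (7) says that whatever a Gibbs sample achieves with constant probability is also achieved, with constant probability, by a sample that depends only on $u_T$. Part (b) applies to arbitrary classification losses with noisy labels.

The quality of mixing affects the number of features, but not the number of rounds. A Poincaré inequality with polynomial constant lets us take $1/\delta$ polynomial, by (4).

Exact correlations are not needed. If each new orthonormal feature is measured with an error, the run is an exact run for a target $u'$, where $\|u'-u\|$ is the Euclidean norm of the errors. So in part (a), inverse-polynomial accuracy suffices when $\|u\|\le1/2$.

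*Proof sketch.* Let $M_t$ be the largest increase of $\Phi$ from $u_t$ in a direction not yet measured. By Lemma 1, a direction that remains unmeasured after the next round raises $\Phi$ by at most $2$ at $u_t$. Convexity along the line through $u_t$ and $u_{t+1}$ then gives $M_{t+1}\le M_t/2+3/2$. Appendix A has the full proof.

## 3 Applications to empirical risk minimization

Let the loss take values in $[0,1]$, and let $f$ be its average over $n$ independent examples. Write $\hat\mu\propto e^{-\xi f}\pi_0$. The next proposition transfers lower bounds from $\mu_u$ to $\hat\mu$. It does not use uniform convergence, so the number of parameters may far exceed $n$.

**Proposition 1.** *Let $n\ge10^8\xi^2$, and fix $\psi_1,\dots,\psi_4:K\to[0,1]$. With probability at least $0.95$,*
$$0.98\,\mu_u(\psi_i)\le\hat\mu(\psi_i)\le1.03\,\mu_u(\psi_i)\qquad\text{for }i=1,\dots,4.$$

*Proof.* Put $X=\xi(F-f)$, so that $\hat\mu(\psi)=\mu_u(\psi e^X)/\mu_u(e^X)$. At each $x$, Hoeffding's lemma and Jensen's inequality give
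$$\mathbb E(e^X-1)^2\le e^{\xi^2/(2n)}-1\le10^{-8}.$$
Thus $\mathbb E|\mu_u(\psi e^X)-\mu_u(\psi)|\le10^{-4}\mu_u(\psi)$. By Markov's inequality, the relative error exceeds $0.01$ with probability at most $0.01$. Apply this to $1,\psi_1,\dots,\psi_4$. ∎

In particular, the four quantities in (3) change by at most three percent. A sample size of order $\xi^2$ is also what the condition $\xi\|f-F\|_\infty\le1$ of [19] requires for a loss of constant variance.

## 4 Learning staircase functions

Let $\mathcal D$ be uniform on $\{\pm1\}^k$, and let the labels be $\pm1$. Abbe et al. [1] introduced staircase functions as a model of hierarchical learning. In our version each monomial is the previous one times a single variable, and the coefficients on the way to a monomial are at most polynomially smaller than its own.

**Definition.** The class $\mathcal S_k$ consists of the functions $u$ with $\sum_S|\hat u(S)|\le1$ and the following property. Whenever $\hat u(S)\ne0$, there are sets $\emptyset=S_0,S_1,\dots,S_l=S$ such that consecutive sets differ in one element and
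$$|\hat u(S_i)|\ge|\hat u(S)|/k^4\qquad\text{for }1\le i\le l.$$

We allow a model to predict with any randomized classifier determined by $x$, even one unrelated to its loss. If $g_x(a)\in[-1,1]$ is the mean prediction, the zero-one error is $\frac12(1-\langle g_x,u\rangle)$.

**Theorem 2.** *Let $k$ exceed a universal constant. For every model with $\xi\le2^{k/50}$ and every choice of classifiers $g_x$, at least one of the following holds.*

1. *For some $u\in\mathcal S_k$, the measure $\mu_u$ has a $2^{-k/8}$-bottleneck.*
2. *For some $u\in\mathcal S_k$ with Bayes error at most $1/4$, the error of $g_x$ is at least $1/2-1/k$ with $\mu_u$-probability at least $1/2$.*

In the first case, (4) gives $C_P(\mu_u)\ge2^{k/25}$ whenever $G\le2^{k/50}$. Proposition 1 carries both cases over to the empirical risk. The order of the exponent is optimal, because linear regression on all $2^k$ monomials has a log-concave Gibbs measure and learns with $\xi=2^{O(k)}$.

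*Proof sketch.* To repeat the halving argument, we must remove a stretch of a staircase, so that the remainder becomes an unseen perturbation. The resulting target is not in $\mathcal S_k$. We repair it with a second staircase, fainter by a factor $k$, which reaches the remainder by an independent route. We must then show that the model cannot follow this route either, which calls for a third staircase, and so on. After $\log_k\xi$ levels the staircase is too faint to affect the Gibbs measure. An induction upward from that level proves the theorem. See Appendix B.

We now turn to hitting. For $\mu\propto e^{-\xi f}$ and $V\subset K$, the restricted Cheeger constant of [19] is
$$\mathcal C_{\xi f}(V)=\liminf_{\rho\downarrow0}\ \inf_{A\subset V}\frac{\mu(A_\rho)-\mu(A)}{\rho\,\mu(A)},$$
where $A_\rho$ is the $\rho$-neighborhood of $A$. In the model below, a parameter $x$ determines an efficiently samplable random polynomial $p$. We write $\operatorname{err}(x)=\mathbb E\|p-u\|^2$. The classifier $\operatorname{sign}(p)$ has excess zero-one error at most $\sqrt{\operatorname{err}(x)}$.

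**Theorem 3.** *For every $k$ and $\epsilon\in(0,1)$, there is a smooth loss on the torus $K=(\mathbb R/2\pi\mathbb Z)^d$, with values in $[0,2B]$, that has the following property. Let $u\in\mathcal S_k$, let $f$ be the empirical risk on $n\ge n_0$ examples, and let $U=\{\operatorname{err}\le\epsilon/2\}$. With probability at least $0.99$ over the sample,*
$$\mathcal C_{\xi f}(K\setminus U)\ge c_0\qquad\text{for all }\xi\ge\xi_0 .$$
*On that event, SGLD with $\xi=\xi_0$, a uniform initialization, and a suitable stepsize and minibatch size reaches an iterate with $\operatorname{err}\le\epsilon$ with probability at least $0.9$. The running time and the numbers $d,B,n_0,\xi_0,1/c_0$ are polynomial in $(k,1/\epsilon)$.*

*Proof sketch.* Local search over sparse polynomials has no poor local optimum on $\mathcal S_k$. We implement its moves by single bit flips, and then replace each bit by an angle. At every poor point, some coordinate has a large derivative or negative curvature. The vector-field method of [19] converts this into a bound on the restricted Cheeger constant. See Appendix C.

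After rescaling its loss, this is a model in the sense of Section 2.1. We may also take $n$ large enough for Proposition 1. So Theorems 2 and 3 compare hitting and mixing in the same setting.

## 5 Conclusion

The gap between hitting and mixing is not an artifact of a poorly chosen objective. Mixing for all bounded targets limits a model to logarithmically many rounds of adaptivity. On staircase functions, over-specification makes the restricted Cheeger constant inverse-polynomial, yet no model that learns them has a polynomial Poincaré constant. Hierarchical learning of this kind therefore needs arguments that avoid global mixing, as [19] and, for wide networks, [17] do.

Our results concern bottlenecks. They do not exclude a sampler that first learns the target, or one that starts from a special initialization. They also do not cover empirical risks with $n\ll\xi^2$, including the Bayesian scaling $\xi\approx n$. That range is open, as is the optimal number of rounds in Theorem 1.

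## A Proof of Theorem 1

Algorithm 1 follows an idea of Feldman [10]: substitute the current estimate for the target, and test the directions that the learner then examines. Our task is to bound the number of rounds.

**Admissible directions.** Put $\Delta_t=u_{t+1}-u_t$. In both parts of the theorem, $\Delta_t\perp W_t$. We use sets $\mathcal J_0,\dots,\mathcal J_T$, each containing $0$, with three properties.

- **(P1)** Every $J\in\mathcal J_t$ satisfies $J\perp W_t$ and $\|J\|\le4$. No $\mu_{u_t+sJ}$ with $s\in[0,1]$ has a $\delta$-bottleneck.
- **(P2)** If $J\in\mathcal J_{t+1}$, then $J$ and $J\pm4\Delta_t$ lie in $\mathcal J_t$.
- **(P3)** The functions $\pm4(u-u_T)$ lie in $\mathcal J_T$.

For part (a), take $\mathcal J_t=\{J\perp W_t:\|J\|\le4\|u-u_t\|\}$. Property (P1) holds because
$$\|u_t+sJ\|^2\le\|u_t\|^2+16\|u-u_t\|^2\le16.$$
Property (P2) holds because $\Delta_t\in W_{t+1}$ and $\|u-u_t\|^2=\|\Delta_t\|^2+\|u-u_{t+1}\|^2$. Property (P3) is immediate.

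For part (b), take $\mathcal J_t=\{J\perp W_t:\|J\|_\infty\le8\theta(T+1-t)\}$. Then $\|u_t+sJ\|_\infty\le1$, which gives (P1). Both $\Delta_t$ and $u-u_T$ are bounded by $2\theta$, which gives (P2) and (P3).

**Halving.** Let
$$M_t=\sup_{J\in\mathcal J_t}\Phi(u_t+J)-\Phi(u_t).$$
Then $M_0\le4\xi$. Take $J\in\mathcal J_{t+1}$. Since $J\perp V(u_t)$, Chebyshev's inequality gives
$$\nu_{u_t}\big(\xi|\langle h_x,J\rangle|>1\big)\le\xi^2\cdot\frac{\delta}{800\xi^2}\cdot16=\frac\delta{50}.$$
Lemma 1 therefore gives $\Phi(u_t+J)\le\Phi(u_t)+2$. By convexity and (P2),
$$\Phi(u_{t+1}+J)\le\tfrac34\Phi(u_t+J)+\tfrac14\Phi(u_t+4\Delta_t+J)\le\Phi(u_t)+\tfrac32+\tfrac14M_t.$$
Convexity also gives $5\Phi(u_t)\le4\Phi(u_{t+1})+\Phi(u_t-4\Delta_t)$, and hence
$$\Phi(u_{t+1})\ge\Phi(u_t)-\tfrac14M_t.$$
Subtracting, we obtain $M_{t+1}\le M_t/2+3/2$. Thus $M_T\le3+4\xi2^{-T}\le4$.

**Conclusion.** Put $J=u-u_T$ and $\varphi(s)=\Phi(u_T+sJ)-\Phi(u_T)$. By (P3), $\varphi(\pm4)\le4$. Convexity and $\varphi(0)=0$ give $\varphi(1)\ge-1$. Now (5) with $q=4$ proves (7).

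Convexity further gives
$$\xi\,\mathbb E_{\mu_u}\langle h_x,J\rangle=\varphi'(1)\le\frac{\varphi(4)-\varphi(1)}3\le\frac53.$$
In part (a) we have $J\perp u_T$, so $\|u-h_x\|^2\ge\|J\|^2-2\langle h_x,J\rangle$. Taking expectations proves (6). ∎

## B Proof of Theorem 2

Increasing $\xi$ while keeping $\xi h_x$ fixed changes neither the Gibbs measures nor their bottlenecks. So we may assume $\xi=2^{k/50}$. Put $\delta=2^{-k/8}$. We assume that no target in $\mathcal S_k$ gives a $\delta$-bottleneck, and we derive the second alternative.

### B.1 Construction

Set
$$r=\lfloor k/3\rfloor,\qquad m=\lceil\log_2\xi\rceil+1,\qquad L=\lceil\log_k\xi\rceil.$$
For large $k$ we have $m+1\le r$ and $L\le r$. Fix three disjoint groups of $r$ coordinates. For $0\le j,l\le r$ and $z\in\{0,1\}^r$, let $S(j,l,z)$ consist of the first $j$ coordinates of the first group, the first $l$ of the second, and the support of $z$ in the third. Distinct triples give distinct sets.

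Choose independent uniform strings $z^*$ and $z_{j,l}$ in $\{0,1\}^r$, for $1\le j\le L$ and $1\le l\le m$. Put $z_{j,0}=0$ and $z_{j,m+1}=z^*$.

For $1\le l\le m+1$, *block $(j,l)$* is the family of sets $S(j,l,z)$ in which $z$ takes its first $e$ bits from $z_{j,l}$ and its other bits from $z_{j,l-1}$, for some $0\le e\le r$. The blocks are disjoint. The blocks of *level* $j$ form a path that starts next to $S(j,0,0)$ and ends at $S(j,m+1,z^*)$. The endpoints of consecutive levels are adjacent.

Define
$$P_0=k^{-4}\sum_{j=1}^L\chi_{S(j,0,0)},\qquad P_{j,l}=k^{-3-j}\sum_{S\in\text{block }(j,l)}\chi_S,\qquad S^*=S(0,m+1,z^*).$$
Each level contains at most $k^2/8$ sets. Hence
$$P_0+\sum_{j,l}\lambda_{j,l}P_{j,l}\ \text{ has Fourier }\ell_1\text{-norm at most }1/k\quad\text{whenever all }|\lambda_{j,l}|\le k.\tag{8}$$

An *index* is a sequence $I=(i_1,\dots,i_j)\in\{0,\dots,m\}^j$ with $0\le j\le L$. It specifies the target in which the first $j$ levels are truncated and the others are complete:
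$$u_I=P_0+\sum_{j'\le j}\ \sum_{l\le i_{j'}}P_{j',l}+\sum_{j'>j}\ \sum_{l\le m+1}P_{j',l}.$$
We write $\bar I$ for $I$ padded to length $L$ with entries equal to $m$.

### B.2 Truncated targets do not see distant blocks

Let $I$ have length $L$. Let $\operatorname{Far}(I)$ consist of $S^*$ and the sets in all blocks $(j,l)$ with $l\ge i_j+2$. Put
$$E_I=\Big\{x:\ \hat g_x(S^*)^2+\sum_{S\in\operatorname{Far}(I)}\hat h_x(S)^2>\xi^{-2}\Big\}.$$

The measure $\nu_{u_I}$ depends only on the strings $z_{j,l}$ with $l\le i_j$. Conditionally on them, the string $z^*$ is uniform. So is the string at each position $e$ of each far block. By Parseval's identity, for every fixed $x$ each corresponding squared coefficient has conditional mean at most $2^{-r}$. There are at most $k^3$ such terms, so
$$\mathbb E\,\nu_{u_I}(E_I)\le\xi^2k^32^{-r}.$$

There are $(m+1)^L\le k^L\le k\xi$ indices of length $L$. We can therefore fix the strings so that
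$$\nu_{u_I}(E_I)\le p_0:=k^4\xi^32^{-r}\qquad\text{for every }I\text{ of length }L.$$
Since $L=o(k)$ and $\frac12(\frac13-\frac3{50})>\frac18$, for large $k$ we have $e^{9L}\sqrt{p_0}\le\delta/50$.

### B.3 Removing the last block of a level

**Claim 1.** *For every index $I$ of length less than $L$ and every $\psi:K\to[0,1]$,*
$$\mu_{u_I}(\psi)\le e^9\,\mu_{u_{(I,m)}}(\psi)^{1-1/k}.$$

Suppose the claim is known for all indices at least as long as $I$. Iterating it, and using $(1-1/k)^L\ge1/2$, gives
$$\nu_{u_I}(E_{\bar I})\le e^{9L}\sqrt{p_0}\le\delta/50.\tag{9}$$

*Proof of Claim 1.* Let $I$ have length $j-1$, so that $u_I=u_{(I,m)}+P_{j,m+1}$. We use downward induction on $j$.

If $j=L$, then $\xi\|P_{L,m+1}\|\le1$. The density ratio of the two measures is at most $e^2$, and the claim follows.

Now let $j<L$. Put $H_i=u_{(I,i)}$ for $0\le i\le m$, so that $H_i=H_{i-1}+P_{j,i}$. By induction, (9) holds for each index $(I,i)$. Define
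$$\mathcal J_m=\{tP_{j,m+1}:t\in\{-k,1,k\}\},\qquad \mathcal J_{i-1}=\{tP_{j,i}+J:\ t\in\{-3,1,5\},\ J\in\mathcal J_i\},$$
and let
$$\omega_i=\max_{J\in\mathcal J_i}\Phi(H_i+J)-\min_{J\in\mathcal J_i}\Phi(H_i+J).$$
By (8), all these functions $J$ have $\|J\|\le1$. In particular, $\omega_0\le2\xi$. Fix $1\le i\le m$ and $J\in\mathcal J_i$.

*Step 1: the target $H_{i-1}+sJ$ lies in $\mathcal S_k$ for every $s\in[0,1]$.* The norm condition follows from (8). A set in the support of $H_{i-1}$ is reached through $P_0$ and then along its own level, and the coefficients on this path are at least its own.

A set in the support of $sJ$ has a coefficient of size $c$, where $sk^{-3-j}\le c\le sk^{-2-j}$. To reach it, go through $P_0$ and the whole of level $j+1$, which is complete. The coefficients there are at least $k^{-4-j}\ge c/k^2$. Then step to the endpoint of level $j$ and walk backward inside the support of $J$, where the coefficients have size at least $c/k$.

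*Step 2: the perturbation $J$ is unseen.* It is supported on blocks $(j,l)$ with $l\ge i+1$. These lie in $\operatorname{Far}(\bar I')$ for $I'=(I,i-1)$. By the Cauchy–Schwarz inequality, $\{\xi|\langle h_x,J\rangle|>1\}\subset E_{\bar I'}$. So (9), Step 1 and Lemma 1 give
$$|\Phi(H_{i-1}+J)-\Phi(H_{i-1})|\le2.$$

*Step 3: halving.* The function $\varphi(t)=\Phi(H_{i-1}+tP_{j,i}+J)$ is convex, so
$$\frac{\varphi(1)-\varphi(-3)}4\le\varphi(1)-\varphi(0)\le\frac{\varphi(5)-\varphi(1)}4.$$
Its values at $-3$, $1$ and $5$ differ by at most $\omega_{i-1}$. Hence $|\varphi(1)-\varphi(0)|\le\omega_{i-1}/4$. Together with Step 2, this gives
$$|\Phi(H_i+J)-\Phi(H_{i-1})|\le2+\omega_{i-1}/4\qquad\text{for every }J\in\mathcal J_i.$$
Therefore $\omega_i\le4+\omega_{i-1}/2$, and $\omega_m\le8+2\xi2^{-m}\le9$.

*Step 4: comparing the measures.* Now let $\varphi(t)=\Phi(H_m+tP_{j,m+1})$. Step 3 shows that $\varphi(\pm k)\le\varphi(1)+9$. By convexity, $\varphi(0)\le\varphi(1)+9$ as well. Inequality (5) with $q=k$ proves the claim. ∎

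### B.4 A target that is not learned

Let $I$ be the empty index. Put $J=\frac12\chi_{S^*}$ and $u^*=u_I+J$.

The set $S^*$ is adjacent to the endpoint of level $1$, whose coefficients equal $k^{-4}$. So $u_I+sJ\in\mathcal S_k$ for all $s\in[0,1]$. On the target $u^*$, the classifier $\chi_{S^*}$ has error $1/4$.

By (9), Lemma 1 applies to $u_I$ and $J$. With $A$ as in that lemma,
$$\mu_{u^*}(A\setminus E_{\bar I})\ge\tfrac34-\delta-8\mu_{u_I}(E_{\bar I})\ge\tfrac34-2\delta\ge\tfrac12.$$
For $x\notin E_{\bar I}$, inequality (8) gives
$$\langle g_x,u^*\rangle\le\frac1{2\xi}+\frac1k\le\frac2k.$$
So $g_x$ has error at least $1/2-1/k$. ∎

## C Proof of Theorem 3

### C.1 Local search over sparse polynomials

Put $\tau=\epsilon/(20k^4)$ and $s=\lfloor4/\tau\rfloor+1$. Let $\mathcal P$ be the set of polynomials with at most $s$ nonzero Fourier coefficients, all in $\tau\mathbb Z\cap[-2,2]$.

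Call $S$ a *candidate* for $p$ if it differs in at most one element from $\emptyset$ or from a set in the support of $\hat p$. A *move* replaces $p$ by $p\pm\tau\chi_S$ for a candidate $S$, provided the result lies in $\mathcal P$.

**Claim 2.** *If $u\in\mathcal S_k$, $p\in\mathcal P$ and $\|p-u\|^2>\epsilon/4$, then some move lowers $\|p-u\|^2$ by more than $\tau^2/2$.*

*Proof.* Suppose that no move does. If $|\hat p(S)-\hat u(S)|>3\tau/4$, then a step toward $\hat u(S)$ gains more than $\tau^2/2$ and keeps the coefficient in $[-2,2]$. For $S$ in the support of $\hat p$, this step is a move. So on that support we have $|\hat p-\hat u|\le3\tau/4$, and hence $|\hat u|\ge\tau/4$.

The support therefore has at most $4/\tau<s$ elements, so a new set can be added. Consequently every candidate with $|\hat u(S)|\ge\tau$ is already in the support. By induction along the paths in the definition of $\mathcal S_k$, the support contains every $S$ with $|\hat u(S)|\ge k^4\tau$. It follows that
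$$\|p-u\|^2\le\frac4\tau\cdot\tau^2+k^4\tau\le\frac\epsilon4,$$
a contradiction. ∎

### C.2 Single bit flips

We implement moves by bit flips, in the manner of reductions between local search problems [12]. Encode $\mathcal P$ by strings $y\in\{0,1\}^N$ of polynomial length, with invalid strings representing $0$. List the moves as polynomial-time maps $\mathcal N_1,\dots,\mathcal N_R$ on strings, where $R=2(s+1)(k+1)$. An unavailable move acts as the identity.

A state is $w=(y,z,v,e)\in\{0,1\}^N\times\{0,1\}^N\times\{0,1\}^R\times\{0,1\}$, so it has $d=2N+R+1$ bits. For $v\ne0$, let $j(v)$ be the position of its first nonzero bit. Write $|\cdot|$ for Hamming weight. Each state represents a polynomial $p_w$ and has a cost $c(w)\le2d$:

| State | String encoding $p_w$ | Cost $c(w)$ |
|---|---|---|
| $e=0,\ v=0$ | $y$ | $0$ |
| $e=1$ | $z$ | $1+\lvert v\rvert+\lvert y\oplus z\rvert$ |
| $e=0,\ v\ne0$ | $\mathcal N_{j(v)}(y)$ | $N+R+2+\lvert z\oplus\mathcal N_{j(v)}(y)\rvert$ |

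If $c(w)>0$, then some flip preserves $p_w$ and lowers the cost. In the third row, correct a bit of $z$, or set $e=1$ if all its bits are correct. In the second row, clear a bit of $v$ or correct a bit of $y$, or set $e=0$ if neither is possible. If $c(w)=0$, flipping $v_j$ performs move $j$.

Put $\gamma=\tau^2/(8d)$. By Claim 2, whenever $\|p_w-u\|^2>\epsilon/4$, some flip lowers $\|p_w-u\|^2+\gamma c(w)$ by at least $\gamma$.

The empirical version of this objective is
$$\widehat V(w)=\frac1n\sum_{i=1}^n(p_w(a_i)-b_i)^2+\gamma c(w).$$
It takes values in $[0,B]$, where $B=(2s+1)^2+1$. Its mean is $\|p_w-u\|^2+\gamma c(w)$ plus a constant. Take $n_0=O(B^2d/\gamma^2)$. By Hoeffding's inequality, with probability $0.99$ all $2^d$ values are within $\gamma/10$ of their means. We work on this event, on which
$$\|p_w-u\|^2>\epsilon/4\ \Longrightarrow\ \text{some flip lowers }\widehat V(w)\text{ by at least }0.8\gamma.\tag{10}$$

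### C.3 A smooth landscape

Given $x$ in the torus, draw independent bits with $\Pr(w_i=1)=(1-\cos x_i)/2$, and predict with $p_w$. The loss is
$$\ell(x;a,b)=\mathbb E_w\big[(p_w(a)-b)^2+\gamma c(w)\big]+\frac\gamma8\sum_{i=1}^d\sin^2x_i .$$
Put $\sigma^2=\gamma/(100Bd)$ and $\alpha=\gamma\sigma^3/8$.

**Claim 3.** *If $|\partial_if(x)|\le\alpha$ and $\partial_i^2f(x)\ge-\alpha$ for all $i$, then $\operatorname{err}(x)\le\epsilon/3$.*

*Proof.* Let $D_i$ be the expected change in $\widehat V$ when $w_i$ goes from $0$ to $1$. It does not depend on $x_i$. With $\kappa_i=D_i/2+(\gamma/4)\cos x_i$, we have
$$\partial_if=\kappa_i\sin x_i,\qquad \partial_i^2f=\kappa_i\cos x_i-\frac\gamma4\sin^2x_i.\tag{11}$$
Multiplying the second identity by $|\sin x_i|$ gives $\frac\gamma4|\sin x_i|^3\le2\alpha$. So $|\sin x_i|\le\sigma$.

Let $\bar w$ be the most likely state. Then $\Pr(w\ne\bar w)\le d\sigma^2/2=\gamma/(200B)$. Hence the change in $\widehat V$ caused by flipping bit $i$ of $\bar w$ is within $\gamma/100$ of $D_i\operatorname{sign}(\cos x_i)$.

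The second identity in (11) also gives $D_i\cos x_i\ge-\gamma/2-2\alpha$. Since $|\cos x_i|\ge0.99$, we get $D_i\operatorname{sign}(\cos x_i)\ge-0.51\gamma$. So no flip lowers $\widehat V(\bar w)$ by more than $0.52\gamma$.

By (10), $\|p_{\bar w}-u\|^2\le\epsilon/4$. Therefore $\operatorname{err}(x)\le\epsilon/4+\gamma/200\le\epsilon/3$. ∎

### C.4 The restricted Cheeger constant

Write $f_i=\partial_if$ and $n_i=\max\{0,-\partial_i^2f\}$. Define the continuously differentiable vector field $\phi_i=f_i(f_i^2+n_i^2)$. The first three derivatives of $f$ in each coordinate are bounded by $B$. Hence $\|\phi\|_2\le2\sqrt d\,B^3$, and
$$\xi f_i\phi_i-\partial_i\phi_i\ \ge\ \xi f_i^4+\xi f_i^2n_i^2+n_i^3-3Bf_i^2-2B|f_i|n_i\ \ge\ \frac\xi2f_i^4+n_i^3-\frac{6B^2}\xi .$$

Take $\xi\ge\xi_0=12dB^2/\alpha^3$. Summing over $i$ and using Claim 3 gives
$$\xi\,\phi\cdot\nabla f-\operatorname{div}\phi\ge\alpha^3/2\qquad\text{on }\{\operatorname{err}>\epsilon/3\}.$$

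Let $\mu\propto e^{-\xi f}$, and let $\psi\ge0$ be a Lipschitz function that vanishes on $\{\operatorname{err}\le\epsilon/3\}$. Integration by parts on the torus gives
$$\mu(\nabla\psi\cdot\phi)=\mu\big(\psi\,(\xi\,\phi\cdot\nabla f-\operatorname{div}\phi)\big).$$
Therefore
$$\mu(\|\nabla\psi\|_2)\ge c_0\,\mu(\psi),\qquad c_0=\frac{\alpha^3}{4\sqrt d\,B^3}.\tag{12}$$

The function $\operatorname{err}$ is $\sqrt dB$-Lipschitz. So for small $\rho$ and every $A\subset K\setminus U$, we may take $\psi=\max\{0,1-\operatorname{dist}(\cdot,A)/\rho\}$. This proves $\mathcal C_{\xi f}(K\setminus U)\ge c_0$.

### C.5 The hitting time

Applying (12) to $\psi^2$ gives $\mu(\|\nabla\psi\|_2^2)\ge\frac14c_0^2\,\mu(\psi^2)$ for every Lipschitz $\psi$ that vanishes on $U$. Consider the diffusion
$$dX_t=-\nabla f(X_t)\,dt+\sqrt{2/\xi}\,dW_t.$$
Its semigroup, killed on $U$, thus has $L^2(\mu)$ norm at most $e^{-c_0^2t/(4\xi)}$. The uniform distribution has density at most $e^{2\xi B}$ with respect to $\mu$. So with probability at least $0.99$, the diffusion hits $U$ by time
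$$t_*=4\xi(2\xi B+5)/c_0^2.$$

It remains to discretize, which we do as in [9]. By (11), one example and one sample of $w$ give an unbiased estimate of $\nabla f$. It is computable in polynomial time, and its coordinates are bounded by $B$. Average $\beta$ such estimates in (1), and interpolate each step with its Brownian noise.

The gradient $\nabla f$ is $dB$-Lipschitz. By Girsanov's theorem, the relative entropy of the interpolated path on $[0,t_*]$ with respect to the diffusion is at most
$$\frac{\xi t_*}2\left(\frac{dB^2}\beta+d^2B^2\Big(\eta^2dB^2+\frac{2\eta d}\xi\Big)\right).$$
Take $\xi=\xi_0$, and take $\beta$ and $1/\eta$ to be large enough polynomials. By Pinsker's inequality, the two path laws are then within $0.01$ in total variation.

By Gaussian tail bounds, with probability $0.99$ the interpolated path moves less than $\epsilon/(2\sqrt dB)$ during every step. If it then enters $U$, the preceding iterate has $\operatorname{err}\le\epsilon$. This happens within $\lceil t_*/\eta\rceil$ steps with probability at least $0.97$. ∎
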